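# Category-Specific Lengthscales for Frequency Modulated Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency modulated (FM) kernels for mixed variable Bayesian optimization measure the continuous variables with one set of lengthscales, whatever the value of the discrete variable. We ask whether each category can have its own. For ModLap, the FM kernel used in practice, the natural extension places category-specific squared distances on the diagonal of the regularized Laplacian. We prove that, on every connected graph, this extension is positive definite only if the lengthscale vectors of all categories are proportional. However, its entrywise square is positive definite for all graphs and all lengthscales, and it keeps the similarity measure behavior. We then classify all entrywise repairs. A continuous function works for all graph precision matrices if and only if it is an even power series with nonnegative coefficients. In particular, the cube fails although the square and the fourth power succeed. On paths and complete graphs, which represent ordinal and nominal variables, a power $p>0$ works if and only if $p\ge2$.

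## 1 Introduction

Bayesian optimization (BO) with Gaussian process surrogates is a standard tool for tuning expensive systems [Snoek et al., 2012]. Many of these systems mix discrete and continuous variables, such as the choice of an optimizer together with its learning rate and momentum. For such spaces, Oh et al. [2021] introduced frequency modulated (FM) kernels. These let a distance between continuous variables reshape the spectrum of the Laplacian $L$ of a graph on the categories. Their working example, ModLap, is

$$
k((c,v),(c',v'))=\big[(I+\beta L+\alpha\|c-c'\|_\theta^2\,I)^{-1}\big]_{vv'},\qquad \|c-c'\|^2_\theta=\sum_{d}\frac{(c_d-c'_d)^2}{\theta_d^2}. \tag{1}
$$

In Eq. (1), all categories share the lengthscale vector $\theta$. This is restrictive, since one optimizer may be sensitive to the learning rate and indifferent to the momentum, and another the reverse. The formula suggests a remedy: replace $\alpha\|c-c'\|_\theta^2 I$ by the diagonal matrix with entries $\|c-c'\|^2_{\theta_v}$, one for each category $v$.

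The difficulty is that this matrix does not commute with $L$. The existing proof of positive definiteness treats one Laplacian eigenvector at a time, so it no longer applies. We therefore ask: *can frequency modulation be made category-specific, and which kernels allow it?*

In this paper, *(i)* we show that the direct extension of ModLap is a kernel only when the lengthscale vectors are proportional, *(ii)* we show that squaring it removes every restriction on the lengthscales, and *(iii)* we determine all functions that can replace the square, both on trees and on arbitrary graphs. On arbitrary graphs the answer depends on parity, because a closed walk crosses every cut an even number of times.

## 2 Preliminaries

### 2.1 Positive definite kernels

A symmetric function of two arguments is a *positive definite (PD) kernel* if all its Gram matrices are positive semidefinite, written $\succeq0$. Products, nonnegative mixtures and pointwise limits of PD kernels are PD.

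A symmetric function $\gamma$ is *conditionally negative definite (CND)* if $\sum_{i,j}z_iz_j\gamma(c_i,c_j)\le0$ whenever $\sum_i z_i=0$. Squared Euclidean distances are CND. If $\gamma$ is CND, then $e^{-s\gamma}$ is PD for every $s\ge0$ [Berg et al., 1984, Thm. 3.2.2].

### 2.2 Precision matrices on graphs

All graphs $\mathcal G=(\mathcal V,\mathcal E)$ are finite, undirected and connected.

**Definition 2.1 (Precision matrix).** A precision matrix on $\mathcal G$ is a symmetric, strictly positive definite matrix $B$ with $B_{uv}=-w_{uv}<0$ for $uv\in\mathcal E$, and with all other off-diagonal entries equal to zero.

The main example is $I+\beta L$ with $\beta>0$, for the unnormalized or the symmetric normalized Laplacian [Smola and Kondor, 2003]. Below, $L$ is unnormalized. For $x\in[0,\infty)^{\mathcal V}$, put

$$
R(x)=(B+\operatorname{diag}x)^{-1},\qquad b_y=B_{yy}+x_y .
$$

The nonnegative symmetric matrix $(w_{uv}/\sqrt{b_ub_v})$ has all eigenvalues below 1, so its spectral radius is below 1 by the Perron–Frobenius theorem. The Neumann series then gives a sum over walks $\omega$ from $u$ to $v$:

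$$
R(x)_{uv}=\sum_{\omega:u\to v}\frac1{b_{\omega_0}}\prod_{i=1}^{|\omega|}\frac{w_{\omega_{i-1}\omega_i}}{b_{\omega_i}} . \tag{2}
$$

Hence every entry of $R(x)$ is positive and nonincreasing in each $x_y$.

## 3 Category-Specific Frequency Modulation

Let there be $D$ continuous variables, and collect the inverse squared lengthscales in a matrix $A\in[0,\infty)^{\mathcal V\times D}$. Define $\gamma=(\gamma_y)_{y\in\mathcal V}$ by

$$
\gamma_y(c,c')=\sum_{d=1}^D A_{yd}\,(c_d-c_d')^2 . \tag{3}
$$

For a function $F:(0,\infty)\to\mathbb R$, consider

$$
k_F((c,v),(c',v'))=F\big(R(\gamma(c,c'))_{vv'}\big). \tag{4}
$$

We write $k_p$ when $F(r)=r^p$. ModLap is $k_1$ with $B=I+\beta L$ and all rows of $A$ equal.

**Definition 3.1 (Admissible function).** $F$ is admissible for $B$ if $k_F$ is PD for every $D$ and every $A$.

The second requirement of Oh et al. [2021], the similarity measure behavior, follows directly from Eq. (2). If $F$ is nondecreasing and $\gamma_y(c,c')\le\gamma_y(\tilde c,\tilde c')$ for all $y$, then

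$$
k_F((c,v),(c',v'))\ge k_F((\tilde c,v),(\tilde c',v')).
$$

All admissible functions found below are nondecreasing, so only positive definiteness is at issue.

### 3.1 Rigidity of ModLap

**Theorem 3.1.** *For any precision matrix $B$, any $D$ and any $A$, the function $k_1$ is PD if and only if $\operatorname{rank}A\le1$.*

*Proof.* See Supp. Sec. B. ∎

Thus a category may rescale all its lengthscales by a common factor, but it cannot change their ratios. The theorem has no exceptional parameter values: an arbitrarily small change in one ratio destroys positive definiteness.

Replacing the matrix inverse by another spectral function, such as $(1+s)^{-\rho}$ or $e^{-s}$, does not solve the problem.

**Proposition 1.** *Let $\mathcal G$ have an edge, and let $f\in C^1[0,\infty)$ be bounded and nonconstant. There are $\beta>0$ and $A$, with $D=2$, such that $[f(\beta L+\operatorname{diag}\gamma(c,c'))]_{vv'}$ is not PD.*

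*Proof.* See Supp. Sec. B. ∎

### 3.2 Positive Definiteness of the Squared Kernel

Our positive results hold beyond Eq. (3). Call a symmetric-matrix-valued function $\Phi$ on $[0,\infty)^{\mathcal V}$ *valid* if $\Phi(\gamma(c,c'))_{vv'}$ is PD for every family of nonnegative CND kernels $\gamma_y$ on any set. Any convergent integral

$$
\Phi(x)=\int_{[0,\infty)^{\mathcal V}}e^{-\langle x,\ell\rangle}M(\ell)\,m(d\ell),\qquad M(\ell)\succeq0,\quad m\ge0, \tag{5}
$$

is valid. Indeed, for fixed $\ell$, the function $M(\ell)_{vv'}\prod_ye^{-\ell_y\gamma_y(c,c')}$ is a product of PD kernels. We write $R^{\circ p}$ for the entrywise power of $R$.

**Theorem 3.2.** *For every precision matrix, $R^{\circ2}$ is valid. In particular, $k_2,k_4,k_6,\dots$ are PD for all lengthscales.*

*Proof.* Let $(X_s)$ be the Markov chain with jump rates $w_{uv}$, and let $\ell_y$ be the time it spends at $y$ during $[0,\tau]$. Put $H=B+\operatorname{diag}x$. The Feynman–Kac formula states that

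$$
(e^{-\tau H})_{yz}=\mathbb E_y\big[e^{-\langle B\mathbf 1+x,\,\ell\rangle};\,X_\tau=z\big].
$$

Therefore $\operatorname{tr}e^{-\tau H}=\int e^{-\langle x,\ell\rangle}m_\tau(d\ell)$, where $m_\tau$ is a finite positive measure with compact support.

The derivative of the trace in $x_u$ is $-\tau(e^{-\tau H})_{uu}$. Differentiating this in $x_v$ by Duhamel's formula gives

$$
Q_\tau(x)_{uv}:=\int_0^\tau(e^{-sH})_{uv}\,(e^{-(\tau-s)H})_{uv}\,ds=\frac1\tau\int\ell_u\ell_v\,e^{-\langle x,\ell\rangle}\,m_\tau(d\ell). \tag{6}
$$

This has the form (5) with $M(\ell)=\ell\ell^T$, so $Q_\tau$ is valid. Since $R=\int_0^\infty e^{-sH}ds$, we have $R^{\circ2}=\int_0^\infty Q_\tau\,d\tau$, which is valid as well. The higher even powers are products of this one. ∎

Intuitively, two walks from $u$ to $v$ close up into a loop. Given the loop, the choice of the two endpoints contributes only the rank-one factor $\ell_u\ell_v$.

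### 3.3 Admissible Exponents

Ordinal and nominal variables are represented by paths and complete graphs [Oh et al., 2019]. On these graphs, the exponent can be tuned continuously.

**Theorem 3.3.** *Let $B$ be a precision matrix on a tree, or let $B=I+\beta L$ for an unweighted complete graph. Then $R^{\circ p}$ is valid for every real $p\ge2$.*

*Proof.* See Supp. Sec. C. ∎

Neither theorem can be extended to further exponents. Let $\Theta_n$ be the graph that consists of two *poles* joined by $n$ internally disjoint paths of three edges, called *arms*.

**Theorem 3.4.** *Let $p>0$.*

1. *If $p<2$, then $r^p$ is not admissible for any precision matrix with at least two vertices.*
2. *If $p$ is not an even integer, then $r^p$ is not admissible for any precision matrix on $\Theta_{\lceil p\rceil}$.*

*For $B=I+\beta L$ with small $\beta$, the failure already occurs with $D=2$ in the first case, and with $D=2\lceil p\rceil$ in the second.*

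*Proof.* See Supp. Sec. D. ∎

**Corollary 3.4.1.** *Fix $\beta>0$ and let $B=I+\beta L$. On each path and each unweighted complete graph with at least two vertices, the admissible exponents $p>0$ are exactly $[2,\infty)$. The exponents $p>0$ admissible on all unweighted graphs are exactly $2,4,6,\dots$*

### 3.4 Classification of Admissible Functions

One might hope that a non-admissible power becomes harmless when it is mixed with admissible ones, as in $r^2+\varepsilon r^3$. This never happens.

**Theorem 3.5.** *Let $F:(0,\infty)\to\mathbb R$ be continuous.*

1. *$F$ is admissible for all precision matrices on all graphs if and only if*
$$F(r)=\sum_{j\ge0}\eta_j\,r^{2j}\quad\text{for all }r>0,\qquad\text{with all }\eta_j\ge0 .$$
2. *$F$ is admissible for all precision matrices on all trees if and only if*
$$F(r)=\eta_0+\int_{[2,\infty)}r^p\,\mu(dp)\quad\text{for all }r>0,\qquad\text{with }\eta_0\ge0\text{ and }\mu\text{ a positive measure}.$$

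*Proof.* See Supp. Sec. E. ∎

### 3.5 Squared Kernels in Practice

**Effective lengthscales.** Squaring does not erase the differences between categories. Write $R=R(0)$. Since $\partial R_{vv}/\partial x_y=-R_{vy}^2$, the correlation within category $v$ satisfies

$$
\frac{k_2((c,v),(c',v))}{k_2((c,v),(c,v))}=1-2\sum_d\bar A_{vd}(c_d-c_d')^2+O(\|c-c'\|^4),\qquad\bar A_{vd}=\sum_y\frac{R_{vy}^2}{R_{vv}}A_{yd}.
$$

So each category blends its own parameters with those of nearby categories. By the Schur product theorem $R^{\circ2}$ is invertible, and hence $\bar A$ has the same rank as $A$.

**Scalability.** A kernel entry requires one linear solve. This costs $O(|\mathcal V|)$ on paths, where the system is tridiagonal, and on unweighted complete graphs, where it is diagonal plus rank one. With several discrete variables, one multiplies the kernels of the individual variables, each with its own $A$. The product is PD and keeps the similarity measure behavior.

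**Extensions.** Theorems 3.2 and 3.3 allow a different CND kernel in every category. Examples are $\gamma_y=\|c-c'\|_{\theta_y}^{\sigma_y}$ with $0<\sigma_y\le2$, and $\gamma_y=C_y-k^{(y)}$ for a PD kernel $k^{(y)}\le C_y$ on an arbitrary space. Moreover, $Q_\tau$ in Eq. (6) is a category-specific analogue of the diffusion kernel. It is valid, and its entries are nonincreasing in each $x_y$.

## 4 Related Work

Common mixed variable kernels combine a discrete kernel with a continuous kernel shared by all categories [Ru et al., 2020; Deshwal et al., 2021]. Nguyen et al. [2020] instead fit a separate surrogate to each category. In spatial statistics, component-specific lengthscales are available through the construction of Paciorek and Schervish [2006] and the multivariate Matérn model [Gneiting et al., 2010]. Kumar and Borovitskiy [2026] study vertex-dependent precision matrices without a continuous variable. Kernels with category-specific lengthscales therefore exist. Our contribution is to determine when frequency modulation provides them.

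The entrywise functions that preserve positive semidefiniteness in all dimensions are the power series with nonnegative coefficients [Schoenberg, 1942; Rudin, 1959]. More functions are allowed on inverses of precision matrices. Dellacherie et al. [2009] show that all powers $p\ge1$ preserve inverse M-matrices. The closest classification is that of Xie [2026]: on Green matrices, which include the inverses of precision matrices on paths, the preservers are the mixtures of $r^p$ with $p\ge0$. These results concern a single matrix, which corresponds to $A=0$ here. Modulation raises the threshold to 2 on trees and leaves only even integers in general. The first step of our proof of Theorem 3.5, rank-one tests followed by the Bernstein–Widder theorem, is also used by Xie.

The identity behind Theorem 3.2 is known: the squared Green function is the second moment of the occupation field under the loop measure [Le Jan, 2011]. Only its use as a kernel construction is ours. Scott and Sokal [2014] study the related scalar question of which inverse powers of determinants are completely monotone. Their arguments also use the Bessel transform that appears in Supp. Sec. C.

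## 5 Example

Take two adjacent categories, $\beta=1$, $D=2$ and $A=I$, so that each continuous variable is assigned to one category. Then

$$
R(0,0)=\tfrac13\begin{pmatrix}2&1\\1&2\end{pmatrix},\quad R(1,0)=\tfrac15\begin{pmatrix}2&1\\1&3\end{pmatrix},\quad R(0,1)=\tfrac15\begin{pmatrix}3&1\\1&2\end{pmatrix},\quad R(1,1)=\tfrac18\begin{pmatrix}3&1\\1&3\end{pmatrix}.
$$

If $k_p$ is PD, then $N_p=R(0,0)^{\circ p}-R(1,0)^{\circ p}-R(0,1)^{\circ p}+R(1,1)^{\circ p}\succeq0$ by Lemma A.1. We find

$$
N_1=\frac1{120}\begin{pmatrix}5&7\\7&5\end{pmatrix},\qquad N_2=\frac1{14400}\begin{pmatrix}937&673\\673&937\end{pmatrix}.
$$

Thus the direct extension of ModLap has an indefinite Gram matrix on eight points, while its square passes the same test.

## 6 Conclusion

Frequency modulation can be made category-specific. ModLap itself tolerates only proportional lengthscale vectors, whereas its square tolerates all of them. The admissible functions are exactly the nonnegative mixtures of a constant with even powers on general graphs, and with real powers $p\ge2$ on trees.

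Two finer questions remain open. We do not know the full set of admissible exponents for each individual graph, nor which odd exponents survive when $D$ is fixed and small. Our results are theoretical, and we have not measured the sample efficiency of these kernels in BO.

---

# Supplementary Material

## A Necessary Conditions for Positive Definiteness

**Lemma A.1.** *Let $\Phi$ be a symmetric-matrix-valued function on $[0,\infty)^{\mathcal V}$, let $Y\subseteq\mathcal V$ and let $t>0$. Index the continuous variables by $Y$, and set $A_{yd}=t$ if $y=d$ and $A_{yd}=0$ otherwise. If $\Phi(\gamma(c,c'))_{vv'}$ is PD, then*

$$
N:=\sum_{S\subseteq Y}(-1)^{|S|}\,\Phi(t\mathbf 1_S)\succeq0 .
$$

*Proof.* Give the point $(c,v)\in\{0,1\}^Y\times\mathcal V$ the coefficient $(-1)^{\sum_dc_d}\phi_v$. If $c$ and $c'$ differ exactly on $S$, then $\gamma(c,c')=t\mathbf 1_S$ and the two signs multiply to $(-1)^{|S|}$. Each $S$ arises from $2^{|Y|}$ pairs. The quadratic form is therefore $2^{|Y|}\phi^TN\phi$. ∎

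**Lemma A.2.** *If $r^p$ is admissible for $B$, then it is admissible for $I+\beta L$ for all sufficiently small $\beta>0$. Here $L$ is the Laplacian with the edge weights of $B$.*

*Proof.* Let $\Phi=R^{\circ p}$, and fix $A$ and $x^0\in[0,\infty)^{\mathcal V}$. Append $n$ continuous variables, each with column $x^0/2$ in $A$. Let the appended variables range over the standard basis vectors of $\mathbb R^n$, and average the kernel over both arguments. This shows that

$$
\tfrac1n\,\Phi(\gamma(c,c'))_{vv'}+\big(1-\tfrac1n\big)\,\Phi(x^0+\gamma(c,c'))_{vv'}
$$

is PD. Letting $n\to\infty$, we see that $r^p$ is admissible for $B+\operatorname{diag}x^0$.

For small $\beta$, we can choose $x^0\ge0$ with $B+\operatorname{diag}x^0=\beta^{-1}(I+\beta L)$. Multiplying a precision matrix by a positive constant only rescales $A$ and $k_p$. ∎

## B Rigidity

*Proof of Theorem 3.1.* For a diagonal matrix $E\succeq0$, choose generalized eigenpairs

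$$
E\psi_i=\kappa_iB\psi_i,\qquad\psi_i^TB\psi_j=\delta_{ij},\qquad\kappa_1\ge\kappa_2\ge\dots\ge0 .
$$

Then

$$
(B+sE)^{-1}=\sum_i\frac{\psi_i\psi_i^T}{1+s\kappa_i}\quad(s\ge0),\qquad(B^{-1}E)^nB^{-1}=\sum_i\kappa_i^n\psi_i\psi_i^T . \tag{7}
$$

Suppose $\operatorname{rank}A\le1$. Then $\operatorname{diag}\gamma(c,c')=s(c,c')E$ for a fixed $E\succeq0$ and a nonnegative CND kernel $s$. Each $(1+\kappa_is)^{-1}=\int_0^\infty e^{-t(1+\kappa_is)}dt$ is PD, so $k_1$ is PD by Eq. (7).

Conversely, suppose $k_1$ is PD. We may assume $A\ne0$ and $|\mathcal V|\ge2$. For $\zeta\in\mathbb R^D$ and $\phi\in\mathbb R^{\mathcal V}$, put

$$
E(\zeta)=\operatorname{diag}(A\zeta),\qquad g_n(\zeta)=\phi^T\big(B^{-1}E(\zeta)\big)^nB^{-1}\phi .
$$

Thus $g_n$ is a homogeneous polynomial of degree $n$.

*The coefficients of $g_n$ are nonnegative.* The function $c\mapsto\phi^TR(\gamma(c,0))\phi$ is smooth and positive definite on $\mathbb R^D$. By Bochner's theorem, it is the Fourier transform of a finite positive measure $\sigma$, and smoothness implies that $\sigma$ has all moments. Near the origin, the same function equals $\sum_ng_n(-c_1^2,\dots,-c_D^2)$. Comparing Taylor coefficients, the coefficient of $\zeta^j$ in $g_{|j|}$ is $\int\xi^{2j}\sigma(d\xi)/(2j)!\ge0$ for every multi-index $j$.

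*The top eigenvector is locally constant.* For $\zeta\in(0,\infty)^D$, let $\kappa_i(\zeta),\psi_i(\zeta)$ be the eigenpairs for $E(\zeta)$. Then $\kappa_1(\zeta)>0$, and it depends continuously on $\zeta$. The matrix $B-E(\zeta)/\kappa_1(\zeta)$ is positive semidefinite and singular, with the same off-diagonal entries as $B$. By Perron–Frobenius, its null space is spanned by a strictly positive vector. Hence $\kappa_1(\zeta)>\kappa_2(\zeta)$, and we may take $\psi_1(\zeta)>0$.

Let $\psi=\psi_1(\mathbf 1)$. Choose $\varepsilon>0$ and a neighborhood $U\subset(0,\infty)^D$ of $\mathbf 1$ on which $\zeta\le(1+\varepsilon)\mathbf 1$ and $\kappa_1(\zeta)>(1+\varepsilon)\kappa_2(\mathbf 1)$. Take any $\phi$ with $\phi^T\psi=0$. For $\zeta\in U$, Eq. (7) and the nonnegativity of the coefficients give

$$
\kappa_1(\zeta)^n\big(\phi^T\psi_1(\zeta)\big)^2\le g_n(\zeta)\le(1+\varepsilon)^ng_n(\mathbf 1)\le\big((1+\varepsilon)\kappa_2(\mathbf 1)\big)^n\,\phi^TB^{-1}\phi .
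$$

Letting $n\to\infty$ yields $\phi^T\psi_1(\zeta)=0$. So $\psi_1(\zeta)$ is a multiple of $\psi$ throughout $U$.

The eigenvalue equation now reads $(A\zeta)_y=\kappa_1(\zeta)\,(B\psi)_y/\psi_y$ for all $y$ and all $\zeta\in U$. Thus $A$ maps an open set into a line, and $\operatorname{rank}A\le1$. ∎

*Proof of Proposition 1.* Write $f[s,t]$ for the divided difference, with $f[s,s]=f'(s)$. The Daleckii–Krein formula [Bhatia, 1997, Thm. V.3.3] gives, as $\beta\to0$,

$$
f(\operatorname{diag}x+\beta L)_{yz}=\delta_{yz}f(x_y)+\beta L_{yz}f[x_y,x_z]+o(\beta).
$$

Apply Lemma A.1 with $Y=\{u,v\}$ for an edge $uv$. Up to $o(\beta)$, the $(u,u)$ entry does not depend on $x_v$. Hence $N_{uu}=o(\beta)$, and likewise $N_{vv}=o(\beta)$. On the other hand,

$$
N_{uv}=\beta L_{uv}\big(f'(0)-2f[0,t]+f'(t)\big)+o(\beta).
$$

If $N\succeq0$ for all $\beta$ and $t$, then $f'(0)+f'(t)=2(f(t)-f(0))/t$ for all $t>0$. The solutions of this linear equation are $f(t)=f(0)+f'(0)t+Ct^2$, and the bounded ones are constant. ∎

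## C Trees and Complete Graphs

We use three standard facts about modified Bessel functions. For $q,s,\kappa>0$, expanding the exponential and using the gamma integral gives

$$
q^{-\kappa}e^{s/q}=\int_0^\infty e^{-q\ell}\,(\ell/s)^{(\kappa-1)/2}\,I_{\kappa-1}(2\sqrt{s\ell})\,d\ell . \tag{8}
$$

For $J>0$, the value $I_\lambda(J)$ is decreasing in $\lambda>0$ [DLMF, §10.37]. Finally, for $0<\lambda<1$,

$$I_{-\lambda}(J)=I_\lambda(J)+\tfrac2\pi\sin(\lambda\pi)K_\lambda(J)\ge I_\lambda(J)$$

[DLMF, Eq. 10.27.2].

*Proof of Theorem 3.3.* Let $\mathcal G$ be a tree, and fix $0<\nu<1$. We show that

$$
\Phi_\nu(x)=\det(B+\operatorname{diag}x)^{-\nu}\,R(x)^{\circ p}
$$

has the form (5). The result for trees then follows by letting $\nu\to0$.

Fix $u,v$, let $P$ be the path between them, and root the tree at $u$. For $y\ne u$, let $y^-$ be the parent of $y$ and put $w_y=w_{yy^-}$. Gaussian elimination from the leaves has the positive pivots

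$$
q_y=b_y-\sum_{z:\,z^-=y}\frac{w_z^2}{q_z}.
$$

It gives $\det(B+\operatorname{diag}x)=\prod_yq_y$, together with $R_{uu}=1/q_u$ and $R_{uy}=R_{uy^-}\,w_y/q_y$. Put $\nu_y=\nu+p$ for $y\in P$ and $\nu_y=\nu$ otherwise. Then

$$
\Phi_\nu(x)_{uv}=\prod_{y\in P\setminus\{u\}}w_y^p\;\prod_yq_y^{-\nu_y}.
$$

Write $q_u^{-\nu_u}=\Gamma(\nu_u)^{-1}\int_0^\infty e^{-q_u\ell_u}\ell_u^{\nu_u-1}d\ell_u$, and note that

$$
e^{-q_y\ell_y}=e^{-b_y\ell_y}\prod_{z:\,z^-=y}e^{w_z^2\ell_y/q_z}.
$$

Moving away from the root, apply Eq. (8) at each vertex $y\neq u$, with $q=q_y$, $\kappa=\nu_y$ and $s=w_y^2\ell_{y^-}$. All integrands are positive. With $J_e=2w_{yz}\sqrt{\ell_y\ell_z}$ for an edge $e=yz$, we obtain

$$
\Phi_\nu(x)_{uv}=\int_{(0,\infty)^{\mathcal V}}e^{-\langle b,\ell\rangle}\,\frac{\ell_u^{\nu+p-1}}{\Gamma(\nu+p)}\prod_{y\ne u}w_y^{1-\nu}\Big(\frac{\ell_y}{\ell_{y^-}}\Big)^{(\nu_y-1)/2}I_{\nu_y-1}(J_{yy^-})\;d\ell .
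$$

The powers of $\ell$ that involve $p$ telescope along $P$ to $(\ell_u\ell_v)^{p/2}$. The remaining power of $\ell_y$ is $(\nu-1)(2-\deg y)/2$, for the root as for every other vertex. Hence

$$
\Phi_\nu(x)_{uv}=\int e^{-\langle b,\ell\rangle}\,Z(\ell)\,(\ell_u\ell_v)^{p/2}\prod_{e\in P}\rho_e\;d\ell,\qquad\rho_e=\frac{I_{\nu-1+p}(J_e)}{I_{\nu-1}(J_e)},
$$

where

$$
Z(\ell)=\frac1{\Gamma(\nu+p)}\prod_y\ell_y^{(\nu-1)(2-\deg y)/2}\prod_{e\in\mathcal E}w_e^{1-\nu}I_{\nu-1}(J_e)>0
$$

does not depend on $u$ or $v$.

Since $p\ge2$, we have $\nu-1+p>1-\nu>0$. The Bessel inequalities give $I_{\nu-1+p}\le I_{1-\nu}\le I_{\nu-1}$, so $0<\rho_e\le1$.

For an edge $e$, let $C_e\succeq0$ be the matrix whose $(u,v)$ entry is 1 if $u$ and $v$ lie on the same side of $e$, and 0 otherwise. The matrix with entries $\prod_{e\in P}\rho_e$ is the entrywise product, over all edges, of the matrices

$$\rho_e\mathbf 1\mathbf 1^T+(1-\rho_e)C_e\succeq0.$$

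It is therefore positive semidefinite, and $\Phi_\nu$ has the form (5).

For the complete graph on $n$ vertices, $B=(1+n\beta)I-\beta\mathbf 1\mathbf 1^T$. This is the Schur complement of the last entry in

$$
\tilde B=\begin{pmatrix}(1+n\beta)I&-\mathbf 1\\-\mathbf 1^T&1/\beta\end{pmatrix},
$$

which is a precision matrix on a star. Setting $\gamma=0$ at the center makes $R$ a principal submatrix of the corresponding inverse for $\tilde B$. So the result for trees applies. ∎

## D Non-Admissible Exponents

*Proof of Theorem 3.4.* By Lemma A.2, it suffices to treat $B=I+\beta L$ with small $\beta$. In Eq. (2), each step of a walk then carries a factor $\beta$, and $b_y=1+x_y+\beta L_{yy}$. In both parts we apply Lemma A.1 to $R^{\circ p}$ and show that $N_{uv}^2>N_{uu}N_{vv}$. We write $w$ for the edge weights of $L$.

*Part 1.* Take an edge $uv$, $Y=\{u,v\}$ and $t=1$. By Eq. (2),

$$
R_{uu}=\frac1{b_u}+O(\beta^2),\qquad R_{uv}=\frac{\beta w_{uv}}{(1+x_u)(1+x_v)}+O(\beta^2).
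$$

As $b_u$ does not depend on $x_v$, we get $N_{uu}=O(\beta^2)$, and likewise $N_{vv}=O(\beta^2)$. In contrast,

$$
N_{uv}=(\beta w_{uv})^p\big((1-2^{-p})^2+O(\beta)\big),
$$

which dominates when $p<2$.

*Part 2.* Let $n=\lceil p\rceil$. Let $u,v$ be the poles of $\Theta_n$, and let $Y$ be the set of its $2n$ other vertices. As $t\to\infty$, the matrix $R(t\mathbf 1_S)$ converges to $R^S$, the sum (2) at $x=0$ restricted to walks that avoid $S$. It suffices to show that the limit of $N$ is not positive semidefinite, since the same then holds for large finite $t$. From now on, $N$ denotes this limit.

*The off-diagonal entry.* Let $h_j>0$ be the product of the three weights on arm $j$, and let $T(S)$ be the set of arms disjoint from $S$. Then

$$
R^S_{uv}=\beta^3\,(1+O(\beta))\sum_{j\in T(S)}h_j .
$$

This includes the case $T(S)=\emptyset$, where both sides vanish. On each arm, the signs of the three nonempty subsets of its two inner vertices sum to $-1$. Hence $N_{uv}=\beta^{3p}(\delta+O(\beta))$, where

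$$
\delta=\sum_{T\subseteq\{1,\dots,n\}}(-1)^{n-|T|}\Big(\sum_{j\in T}h_j\Big)^p=p(p-1)\cdots(p-n+1)\int_{\prod_j[0,h_j]}\Big(\sum_js_j\Big)^{p-n}ds .
$$

Since $p>n-1$, the integral converges and $\delta>0$.

*The diagonal entries.* Write $R^S_{uu}=b_u^{-1}(1+X_S)$, where $X_S=O(\beta^2)$ is a sum over the nontrivial closed walks at $u$ that avoid $S$. The binomial series expands $(1+X_S)^p$ as an absolutely convergent sum over tuples of such walks. The alternating sum over $S$ cancels a tuple unless its walks together visit all of $Y$. A surviving tuple therefore concatenates to a closed walk at $u$ that visits all of $Y$.

We claim that such a walk has length at least

$$
\Lambda=3n+(n\bmod2).
$$

A closed walk uses the edges at each vertex an even number of times in total. So the three edges of an arm are used with the same parity, and the number of arms with odd parity is even. An odd arm contributes at least 3 to the length. On an even arm, at most one edge is unused, since otherwise one of its inner vertices could not be reached. An even arm therefore contributes at least 4. If $n$ is odd, there is at least one even arm. This proves the claim.

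Since all $b_y\ge1$, the absolute values of the terms are bounded by those of a power series in $\beta$ with positive radius of convergence, in which a tuple has degree equal to its total length. Hence $N_{uu}=O(\beta^\Lambda)$, and likewise $N_{vv}=O(\beta^\Lambda)$.

If $p$ is not an even integer, then either $p<n$ or $n$ is odd. In both cases $3p<\Lambda$, so $N_{uv}$ dominates the diagonal entries as $\beta\to0$. ∎

## E Classification

We use the Bernstein–Widder theorem [Widder, 1941, Ch. VI, §21]. It states that if $g:\mathbb R\to\mathbb R$ is continuous and all matrices $(g(s_i+s_j))_{i,j}$ are positive semidefinite, then $g(s)=\int_{\mathbb R}e^{ps}\mu(dp)$ for all $s\in\mathbb R$, with $\mu$ a positive measure.

*Proof of Theorem 3.5.* Sufficiency follows from Theorems 3.2 and 3.3 by taking mixtures. For necessity, let $\mathcal B$ be the class of all precision matrices, or the class of those on trees. Suppose $F$ is admissible for every member of $\mathcal B$.

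*Step 1: attaching leaves.* Fix $B\in\mathcal B$, a matrix $A$, and reals $s_1,\dots,s_n$. Attach leaves $(v,1),\dots,(v,n)$ to each vertex $v$, and give them zero rows in $A$. For $T>0$, the quadratic form

$$
\phi^TB\phi+T\sum_{v,i}\big(\phi_{(v,i)}-e^{s_i}\phi_v\big)^2
$$

defines a member of $\mathcal B$ on the enlarged graph.

Add $\operatorname{diag}x$ on the original vertices, and consider the centered Gaussian vector with the resulting precision matrix. Its restriction to $\mathcal V$ has covariance $R(x)$. Each $\phi_{(v,i)}$ equals $e^{s_i}\phi_v$ plus independent noise of variance $1/T$. The inverse matrix on the leaves therefore has entries

$$e^{s_i+s_j}R(x)_{vv'}+\delta_{vv'}\delta_{ij}/T.$$

Letting $T\to\infty$ and using the continuity of $F$, we conclude that

$$
((c,v,i),(c',v',j))\mapsto F\big(e^{s_i+s_j}R(\gamma(c,c'))_{vv'}\big)\quad\text{is PD.} \tag{9}
$$

For one vertex with $B=(1)$ and $A=0$, this says that $(F(e^{s_i+s_j}))_{i,j}\succeq0$. By the Bernstein–Widder theorem, $F(r)=\int_{\mathbb R}r^p\mu(dp)$ for all $r>0$, with $\mu\ge0$.

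*Step 2: every exponent in the support of $\mu$ is admissible.* Fix $B\in\mathcal B$, a matrix $A$, finitely many points $(c_k,v_k)$ and real coefficients $z_k$. Put

$$
G(p)=\sum_{k,l}z_kz_l\,\big(R(\gamma(c_k,c_l))_{v_kv_l}\big)^p .
$$

Apply (9) with the coefficient $z_k\xi_i$ at the point $(c_k,v_k,i)$. This gives

$$
\int q(p)^2\,G(p)\,\mu(dp)\ge0\qquad\text{for every }q(p)=\sum_i\xi_ie^{s_ip}. \tag{10}
$$

The measure $|G|\mu$ has all exponential moments, and the functions $q$ are dense in $L^2(|G|\mu)$. Indeed, if $h$ is orthogonal to all of them, then the signed measure $h|G|\mu$ has an everywhere convergent two-sided Laplace transform that vanishes identically. That measure is therefore zero.

Hence (10) extends to all $q\in L^2(|G|\mu)$. Taking $q=\mathbf 1_{\{G<0\}}$ gives $\mu(\{G<0\})=0$. The set $\{G<0\}$ is open, so $G\ge0$ on the support of $\mu$. As all the choices were arbitrary, $r^p$ is admissible for every member of $\mathcal B$ whenever $p\in\operatorname{supp}\mu$.

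*Step 3: the support.* No $p<0$ is admissible. On one vertex it gives $k_p=(1+(c-c')^2)^{|p|}$, which exceeds its diagonal value. By Theorem 3.4, the support of $\mu$ therefore lies in $\{0,2,4,\dots\}$ in the first case, and in $\{0\}\cup[2,\infty)$ in the second. ∎
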